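\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}
\def\bbI{\mathbb{I}}
\def\scrH{\mathscr{H}}
\def\cR{\mathcal{R}}
\def\what{\widehat}
\def\HH{{\rm H}}
\def\F{{\rm F}}
\def\KKT{{\rm KKT}}
\newcommand\STM[2]{{\rm St}(#1,#2)}
\DeclareMathOperator{\BDiag}{BDiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Convergence Proof for the Gauss-Seidel NPDo Approach to
Principal Joint SVD-type Block Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
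This paper concerns the alternating NPDo iteration of Li, Wang, and Yang for
principal joint SVD-type block diagonalization. Their convergence theorem for
Gauss-Seidel-type updating is derived in full from one elementary identity, which
writes the gain of a polar step as a sum of two squares. The first square bounds
the KKT residual before the step, and the second bounds it after the step. The
same short argument shows that every accumulation point satisfies the KKT
condition, with no rank assumption, and that the KKT residuals are square
summable. As in the original theorem, convergence of the entire sequence is
obtained when an accumulation point is isolated and both partial gradients there
have full column rank.

\bigskip\noindent
{\bf Keywords:} principal joint SVD-type block diagonalization, polar
decomposition, alternating SCF, NPDo, convergence

\smallskip\noindent
{\bf Mathematics Subject Classification} 15A23; 65F30; 65K05; 90C26
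\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Principal joint SVD-type block diagonalization asks for two orthonormal matrices
that concentrate as much as possible of the mass of several given matrices in a
common set of diagonal blocks. With 1-by-1 blocks it is a partial joint SVD.

To be specific, let $B_1,\ldots,B_N\in\bbC^{n_1\times n_2}$, and let
$\tau_k=(k_1,\ldots,k_t)$ be positive integers with sum $k\le\min\{n_1,n_2\}$.
Write $\BDiag_{\tau_k}(\cdot)$ for the block-diagonal part of a $k\times k$
matrix with these block sizes, and
$\STM{k}{n}=\{X\in\bbC^{n\times k}:X^{\HH}X=I_k\}$. The problem is
\begin{equation}\label{eq:opt}
\max_{U\in\STM{k}{n_1},\,V\in\STM{k}{n_2}}
\Big\{f(U,V):=\sum_{\ell=1}^N\|\BDiag_{\tau_k}(U^{\HH}B_{\ell}V)\|_{\F}^2\Big\}.
\end{equation}

Li, Wang, and Yang \cite{lwy} attack \eqref{eq:opt} by replacing $U$ and $V$ in
turn with an orthonormal polar factor of the corresponding partial gradient. This
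self-consistent-field (SCF) iteration belongs to the NPDo (nonlinear polar
decomposition with orthonormal polar factor dependency) framework of
\cite{li:2024}. For 1-by-1 blocks it goes back to Congedo, Phlypo, and Pham
\cite{copp}. The main convergence result is \cite[Theorem~4.1]{lwy}, and tensor
counterparts appear in \cite{lwy:tensor,lwy:tucker}. Its proof draws on
\begin{itemize}
\item an ascent property of sums of coupled traces \cite{wazl};
\item von Neumann's trace inequality, with an analysis of the equality case
      \cite[Lemma~4.2]{li:2026}, followed by an argument by contradiction with
      five simultaneous estimates;
\item an error bound for polar factors \cite[Theorem~4.1]{li:2026}, which is a
      second application of von Neumann's inequality;
\item a lemma of Mor\'e and Sorensen on isolated accumulation points
      \cite[Lemma~4.10]{moso}.
\end{itemize}

Our goal is a direct proof of all five parts of that theorem. The first three
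items above are replaced by the identity \eqref{eq:identity}, obtained by
expanding two squares. It shows that the KKT residuals tend to zero, and the
statements about accumulation points follow by taking limits. For the last item a
few lines suffice. No result from the works cited is used in our proofs.

The shorter proof also gives more. In \cite[Theorem~4.1]{lwy}, the full KKT
condition at an accumulation point is reached under an extra hypothesis, such as
full rank of the gradient with respect to $U$. Theorem~\ref{thm:main}(b) removes
that hypothesis, and Corollary~\ref{cor:rate} bounds the sum of the squared
normalized KKT residuals by $2\sqrt{k}$. To our knowledge these two statements
are new. Jacobi-type updating and the accelerated method of \cite{lwy} are not
treated here.

Several ingredients have earlier sources. The formula \eqref{eq:polar} for the
trace gap of a polar factor is essentially in Yang
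\cite[proof of Lemma~4.2]{yang} and Hu and Ye \cite[appendix~A]{huye}, who use it
to bound the length of a step in terms of a smallest singular value. These papers
and that of Li and Zhang \cite{lizh} obtain convergence of the entire sequence for
closely related alternating polar methods. They do not assume isolation, but they
use a shift or a rank condition, together with \L ojasiewicz-type inequalities.
A bound through the smallest singular value says nothing at a rank-deficient
point. What we do differently is to keep the Hermitian polar factor as a weight
and to keep the quadratic remainder of the objective, and then to read both terms
as KKT residuals. Examining a two-block iterate through the half-step before it as
well as the one after it is an idea familiar from Grippo and Sciandrone
\cite{grsc}, who work with convex constraint sets.

The paper is arranged as follows. Section~\ref{sec:traces} analyzes one polar step
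for a sum of coupled traces. Section~\ref{sec:pjbsvd} states the iteration and
checks that each of its half-steps is such a step. Section~\ref{sec:cvg} proves
the convergence theorem, and section~\ref{sec:concl} concludes.

{\bf Notation.}
We use $\langle X,Y\rangle=\Re\tr(X^{\HH}Y)$, and gradients refer to this inner
product. The spectral norm, Frobenius norm, column space, and $k$th largest
singular value of $H\in\bbC^{n\times k}$, $k\le n$, are $\|H\|_2$, $\|H\|_{\F}$,
$\cR(H)$, and $\sigma_{\min}(H)$. Also $\sym(A)=(A+A^{\HH})/2$, and $A\succeq0$
means that $A$ is Hermitian positive semidefinite. A {\em polar decomposition\/}
is any factorization $H=Y\Lambda$ with $Y\in\STM{k}{n}$ and $\Lambda\succeq0$. One
always exists, by the thin SVD, and the eigenvalues of $\Lambda$ are the singular
values of $H$. For $X,Y\in\STM{k}{n}$, the diagonal matrix $\Theta(\cR(Y),\cR(X))$
holds the canonical angles, whose cosines are the singular values of $X^{\HH}Y$.
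Hence
\begin{equation}\label{eq:sin}
\|\sin\Theta(\cR(Y),\cR(X))\|_{\F}^2=k-\|X^{\HH}Y\|_{\F}^2=\|(I-XX^{\HH})Y\|_{\F}^2.
\end{equation}
Matrices with $k$ columns are partitioned as $X=[X_1,\ldots,X_t]$ according to
$\tau_k$. A quotient with denominator $\|H\|_{\F}^2$ is read as $0$ if $H=0$.

\section{Sum of Coupled Traces}\label{sec:traces}
Given $n\times n$ matrices $A_1,\ldots,A_t\succeq0$, define on $\bbC^{n\times k}$
\begin{equation}\label{eq:g}
g(X)=\sum_{i=1}^t\tr(X_i^{\HH}A_iX_i)\ge0,\qquad
\scrH(X)=\nabla g(X)=2\,[A_1X_1,\ldots,A_tX_t].
\end{equation}
The map $\scrH$ is linear, and $g(X+E)=g(X)+\langle E,\scrH(X)\rangle+g(E)$.

\begin{lemma}\label{lm:step}
Let $X\in\STM{k}{n}$, let $H:=\scrH(X)=Y\Lambda$ be a polar decomposition, and put
$E=Y-X$. Then
\begin{equation}\label{eq:identity}
\delta:=g(Y)-g(X)=\tfrac12\tr(E\Lambda E^{\HH})+g(E)\ge0.
\end{equation}
Consequently, if $\beta\ge\|H\|_2$ and $\beta\ge2\|A_i\|_2$ for all $i$, then
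\begin{gather}
\|\scrH(X)-X\Lambda\|_{\F}^2+\|\scrH(Y)-Y\Lambda\|_{\F}^2\le2\beta\delta,
   \label{eq:res}\\
\sigma_{\min}(H)\,\frac{\|H-X(X^{\HH}H)\|_{\F}^2}{\|H\|_{\F}^2}
\le\sigma_{\min}(H)\,\|\sin\Theta(\cR(Y),\cR(X))\|_{\F}^2\le2\delta.
   \label{eq:angle}
\end{gather}
\end{lemma}

\begin{proof}
Since $X^{\HH}X=Y^{\HH}Y$, we have $E^{\HH}E=E^{\HH}Y+Y^{\HH}E$. Multiplying by
$\Lambda$ and taking traces gives
\begin{equation}\label{eq:polar}
\tr(E\Lambda E^{\HH})=2\langle E,H\rangle.
\end{equation}
As $\delta=\langle E,H\rangle+g(E)$, this proves \eqref{eq:identity}.

The two residuals in \eqref{eq:res} are exactly $E\Lambda$ and $\scrH(E)$. From
$\Lambda^2\preceq\beta\Lambda$ and $2A_i^2\preceq\beta A_i$ we get
$\|E\Lambda\|_{\F}^2\le\beta\tr(E\Lambda E^{\HH})$ and
$\|\scrH(E)\|_{\F}^2\le2\beta g(E)$. Their sum is \eqref{eq:res}.

Finally, let $W=(I-XX^{\HH})Y=(I-XX^{\HH})E$. Then $H-X(X^{\HH}H)=W\Lambda$ has
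Frobenius norm at most $\|W\|_{\F}\|H\|_{\F}$, and
\[
\sigma_{\min}(H)\|W\|_{\F}^2\le\sigma_{\min}(H)\|E\|_{\F}^2
\le\tr(E\Lambda E^{\HH})\le2\delta.
\]
In view of \eqref{eq:sin}, this is \eqref{eq:angle}.
\end{proof}

The inequalities \eqref{eq:angle} are those of \cite[Theorem~4.1(a)]{li:2026} in
the form used in \cite{lwy}. The first of them is proved here in the same way as
there.

\section{Principal Joint SVD-type Block Diagonalization}\label{sec:pjbsvd}
We have $f(U,V)=\sum_{\ell,i}\|U_i^{\HH}B_{\ell}V_i\|_{\F}^2$. So $f(\cdot,V)$ and
$f(U,\cdot)$ are both of the form \eqref{eq:g}, with
\[
A_i=\sum_{\ell=1}^NB_{\ell}V_iV_i^{\HH}B_{\ell}^{\HH}
\quad\mbox{and}\quad
A_i=\sum_{\ell=1}^NB_{\ell}^{\HH}U_iU_i^{\HH}B_{\ell},
\]
respectively. With $D_{\ell}=\BDiag_{\tau_k}(U^{\HH}B_{\ell}V)$, the partial
gradients are
\[
\scrH_1(U,V)=2\sum_{\ell=1}^NB_{\ell}VD_{\ell}^{\HH},\qquad
\scrH_2(U,V)=2\sum_{\ell=1}^NB_{\ell}^{\HH}UD_{\ell}.
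\]
For orthonormal $U$ and $V$ we have $\|D_{\ell}\|_2\le\|B_{\ell}\|_2$, so
Lemma~\ref{lm:step} applies in either variable with the single constant
$\beta=2\sum_{\ell}\|B_{\ell}\|_2^2$. The KKT condition of \eqref{eq:opt} is
\begin{equation}\label{eq:KKT}
\scrH_1(U,V)=U\Lambda_1,\qquad\scrH_2(U,V)=V\Lambda_2,\qquad
\mbox{$\Lambda_1,\Lambda_2$ Hermitian}.
\end{equation}

The alternating SCF iteration with Gauss-Seidel-type updating
\cite[Algorithm~3.1]{lwy} starts from any
$(U^{(0)},V^{(0)})\in\STM{k}{n_1}\times\STM{k}{n_2}$. For $j=0,1,\ldots$ it
computes, in this order, polar decompositions
\begin{subequations}\label{eq:ASCF}
\begin{align}
\scrH_1^{(j)}&:=\scrH_1(U^{(j)},V^{(j)})=U^{(j+1)}\Lambda_1^{(j)},\\
\what\scrH_2^{(j)}&:=\scrH_2(U^{(j+1)},V^{(j)})=V^{(j+1)}\Lambda_2^{(j)}.
\end{align}
\end{subequations}
When an orthonormal polar factor is not unique, any choice is allowed.

\section{Convergence Analysis}\label{sec:cvg}
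\subsection{With Gauss-Seidel-type updating}
The next theorem is \cite[Theorem~4.1]{lwy}, strengthened by asserting
\eqref{eq:b3} unconditionally. An accumulation point is called isolated if some
neighborhood of it contains no other accumulation point.

\begin{theorem}\label{thm:main}
Let $Z_j=(U^{(j)},V^{(j)})$, $j\ge0$, be generated by \eqref{eq:ASCF}.
\begin{enumerate}[{\rm (a)}]
\item The sequence $\{f(Z_j)\}$ is nondecreasing and convergent.
\item Let $Z_j\to Z_*=(U_*,V_*)$ along an infinite index set $\bbI$, and let
      $\what U_*$ be any accumulation point of $\{U^{(j+1)}\}_{j\in\bbI}$. Then
      \begin{subequations}\label{eq:b}
      \begin{align}
      \scrH_1(U_*,V_*)&=U_*\Lambda_{1*},&
         \Lambda_{1*}&=U_*^{\HH}\scrH_1(U_*,V_*)\succeq0,\label{eq:b1}\\
      \scrH_2(\what U_*,V_*)&=V_*\what\Lambda_{2*},&
         \what\Lambda_{2*}&=V_*^{\HH}\scrH_2(\what U_*,V_*)\succeq0,\label{eq:b2}\\
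      \scrH_2(U_*,V_*)&=V_*\Lambda_{2*},&
         \Lambda_{2*}&=V_*^{\HH}\scrH_2(U_*,V_*)\succeq0.\label{eq:b3}
      \end{align}
      \end{subequations}
      In particular, every accumulation point satisfies \eqref{eq:KKT} with
      positive semidefinite multipliers.
\item If in item {\rm (b)} $\rank(\scrH_1(U_*,V_*))=k$, then $U^{(j+1)}\to U_*$
      along $\bbI$, that is, $\what U_*=U_*$.
\item If $Z_*=(U_*,V_*)$ is an isolated accumulation point and
      $\rank(\scrH_i(U_*,V_*))=k$ for $i=1,2$, then the entire sequence $\{Z_j\}$
      converges to $Z_*$.
\item The following four series converge:
      \begin{gather*}
      \sum_{j=0}^{\infty}\sigma_{\min}(\scrH_1^{(j)})\,
         \big\|\sin\Theta\big(\cR(U^{(j+1)}),\cR(U^{(j)})\big)\big\|_{\F}^2,\\
      \sum_{j=0}^{\infty}\sigma_{\min}(\what\scrH_2^{(j)})\,
         \big\|\sin\Theta\big(\cR(V^{(j+1)}),\cR(V^{(j)})\big)\big\|_{\F}^2,\\
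      \sum_{j=0}^{\infty}\sigma_{\min}(\scrH_1^{(j)})\,
         \frac{\big\|\scrH_1^{(j)}-U^{(j)}\big([U^{(j)}]^{\HH}\scrH_1^{(j)}\big)\big\|_{\F}^2}
              {\|\scrH_1^{(j)}\|_{\F}^2},\\
      \sum_{j=0}^{\infty}\sigma_{\min}(\what\scrH_2^{(j)})\,
         \frac{\big\|\what\scrH_2^{(j)}-V^{(j)}\big([V^{(j)}]^{\HH}\what\scrH_2^{(j)}\big)\big\|_{\F}^2}
              {\|\what\scrH_2^{(j)}\|_{\F}^2}.
      \end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta_1^{(j)}$ and $\delta_2^{(j)}$ be the gains in $f$ from the two
half-steps in \eqref{eq:ASCF}. They are nonnegative by \eqref{eq:identity}, and
$f$ is bounded on the compact feasible set. This gives item (a) and
\begin{equation}\label{eq:sum}
\sum_{j=0}^{\infty}\big(\delta_1^{(j)}+\delta_2^{(j)}\big)
=\lim_{j\to\infty}f(Z_j)-f(Z_0)<\infty.
\end{equation}
Summing \eqref{eq:angle} over the half-steps now gives item (e).

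For item (b), by \eqref{eq:res} and \eqref{eq:sum} the three residuals
\begin{equation}\label{eq:three}
\scrH_1^{(j)}-U^{(j)}\Lambda_1^{(j)},\qquad
\what\scrH_2^{(j)}-V^{(j)}\Lambda_2^{(j)},\qquad
\scrH_2(Z_j)-V^{(j)}\Lambda_2^{(j-1)}
\end{equation}
tend to $0$. The first two are residuals before a half-step. The third is the
residual after the half-step $V^{(j-1)}\to V^{(j)}$. Each has the form
$H_j-X_j\Lambda_j$ with $X_j$ orthonormal and $\Lambda_j\succeq0$. If $H_j\to H$
and $X_j\to X$ along some index set, then multiplying the residual by $X_j^{\HH}$
shows that, along that set,
\begin{equation}\label{eq:limit}
\Lambda_j\to X^{\HH}H,\quad\mbox{whence}\quad
X^{\HH}H\succeq0\quad\mbox{and}\quad H=X(X^{\HH}H).
\end{equation}
Apply this to the first and third residuals along $\bbI$, and to the second along
a subset of $\bbI$ on which $U^{(j+1)}\to\what U_*$. The result is \eqref{eq:b}.

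For item (c), the rank assumption makes $\Lambda_{1*}$ invertible, and
$\Lambda_1^{(j)}\to\Lambda_{1*}$ along $\bbI$ by \eqref{eq:limit}. So for large
$j\in\bbI$,
\[
U^{(j+1)}=\scrH_1^{(j)}\big[\Lambda_1^{(j)}\big]^{-1}
\to\scrH_1(U_*,V_*)\Lambda_{1*}^{-1}=U_*.
\]

For item (d), choose a closed ball $K$ of positive radius about $Z_*$ that contains
no other accumulation point, and let $\bbI=\{j:Z_j\in K\}$. This set is infinite,
and $Z_j\to Z_*$ along it by compactness. By item (c), $U^{(j+1)}\to U_*$ along
$\bbI$. Hence $\what\scrH_2^{(j)}\to\scrH_2(U_*,V_*)$, which has rank $k$, and the
argument for item (c), applied to the second residual, gives $V^{(j+1)}\to V_*$
along $\bbI$. Thus $j+1\in\bbI$ for all large $j\in\bbI$. It follows that $\bbI$
contains all large integers, and so $Z_j\to Z_*$.
\end{proof}

\begin{remark}
The rank hypotheses cannot simply be deleted from items (c) and (d). Take $N=1$,
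$B_1=\diag(1,0)$, and $\tau_2=(1,1)$. Then $U^{(j)}=\diag(1,(-1)^j)$ and
$V^{(j)}=I_2$ satisfy \eqref{eq:ASCF}, with every gradient equal to $\diag(2,0)$.
There are two isolated accumulation points, and $\what U_*\ne U_*$ at each. Both
satisfy \eqref{eq:KKT}, in agreement with item (b).
\end{remark}

The estimate \eqref{eq:res} also controls the normalized KKT residual in the
stopping criterion \cite[(3.11)]{lwy}. Write $R_{i,j}=H-X\sym(X^{\HH}H)$ with
$H=\scrH_i(Z_j)$, where $X=U^{(j)}$ for $i=1$ and $X=V^{(j)}$ for $i=2$. That
residual, evaluated at $Z_j$, is
\[
\varepsilon_{\KKT}^{(j)}=\frac{\|R_{1,j}\|_{\F}+\|R_{2,j}\|_{\F}}{\gamma},
\qquad\gamma=2\sum_{\ell=1}^N\|B_{\ell}\|_{\F}\|B_{\ell}\|_2.
\]

\begin{corollary}\label{cor:rate}
If the $B_{\ell}$ are not all zero, then the iterates of \eqref{eq:ASCF} satisfy
\[
\sum_{j=1}^{\infty}\big[\varepsilon_{\KKT}^{(j)}\big]^2\le2\sqrt{k}.
\]
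Hence, for every $\epsilon>0$, we have $\varepsilon_{\KKT}^{(j)}\le\epsilon$ for
some $1\le j\le\lceil2\sqrt{k}/\epsilon^2\rceil$.
\end{corollary}

\begin{proof}
For orthonormal $X$, the matrix $\sym(X^{\HH}H)$ minimizes $\|H-X\Lambda\|_{\F}$
over Hermitian $\Lambda$. Comparing with the first and third residuals in
\eqref{eq:three} and using \eqref{eq:res}, we get for $j\ge1$
\[
\gamma^2\big[\varepsilon_{\KKT}^{(j)}\big]^2
\le2\big(\|R_{1,j}\|_{\F}^2+\|R_{2,j}\|_{\F}^2\big)
\le4\beta\big(\delta_1^{(j)}+\delta_2^{(j-1)}\big).
\]
Since $\|U^{\HH}B_{\ell}V\|_{\F}$ is at most $\|B_{\ell}\|_{\F}$ and at most
$\sqrt{k}\,\|B_{\ell}\|_2$, we have $0\le f\le\sqrt{k}\,\gamma/2$ on the feasible
set. Now sum over $j$, and use \eqref{eq:sum} and $\beta\le\gamma$.
\end{proof}

\subsection{Extensions}
It is pointed out in \cite[section~4.4]{lwy} that their theorem holds whenever
$f$, $\scrH_1$, and $\scrH_2$ are continuous and have an ascent property, which on
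the feasible set reads
\begin{align*}
f(\what U,V)-f(U,V)&\ge\langle\what U-U,\scrH_1(U,V)\rangle,\\
f(U,\what V)-f(U,V)&\ge\langle\what V-V,\scrH_2(U,V)\rangle.
\end{align*}
Our proof covers this generality as well. By \eqref{eq:polar}, each half-step then
has gain $\delta\ge\frac12\tr(E\Lambda E^{\HH})$. Let $\beta$ be the maximum of
$\|\scrH_1\|_2$ and $\|\scrH_2\|_2$ on the feasible set. The proof of
Lemma~\ref{lm:step} still yields $\delta\ge0$, the inequalities \eqref{eq:angle},
and $\|H-X\Lambda\|_{\F}^2\le2\beta\delta$. In the proof of
Theorem~\ref{thm:main}, the quadratic form of $f$ is needed beyond this only for
the third residual in \eqref{eq:three}, and hence only for \eqref{eq:b3}. So
item (a), relations \eqref{eq:b1} and \eqref{eq:b2}, and items (c)--(e) remain
valid, and \eqref{eq:b3} follows from \eqref{eq:b2} whenever $\what U_*=U_*$.
These are exactly the conclusions of \cite[Theorem~4.1]{lwy}.

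\section{Concluding Remarks}\label{sec:concl}
The convergence theorem of \cite{lwy} for Gauss-Seidel-type updating follows from
the identity \eqref{eq:identity} and compactness. The term
$\frac12\tr(E\Lambda E^{\HH})$ alone recovers the original theorem. The term
$g(E)$ supplies, for problem \eqref{eq:opt}, the KKT condition at every
accumulation point and the residual bound of Corollary~\ref{cor:rate}. This last
step relies on there being two blocks: each iterate is the end of a step in $V$ and
the start of a step in $U$, so both of its residuals are controlled. With three or
more blocks, as in \cite{lwy:tensor}, the same reasoning reaches only the first
and the last block.

\end{document}
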